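# On Combining Many Values of m: Minimax Estimation and Confidence Bounds for Extreme Percentiles of Analytic Tails

Claude

*Autonomous unpublished manuscript*

## Abstract

For normal data the m out of n bootstrap does not estimate the law of the maximum at a polynomial rate, however m is chosen. We show that combining many values of m does, and we find the best exponent. We assume that the von Mises function of $F$, as a function of $-\log(1-F)$, is bounded and analytic far out in a sector of half-angle $\omega$. The normal, gamma, lognormal, Weibull and Student laws qualify. Under a further one-sided condition, which excludes power behavior at a finite endpoint, an explicit estimator finds the percentile with tail probability $n^{-\lambda}$, $\lambda\ge1$, with relative error $n^{-\kappa+o(1)}$ in that probability. Here

$$\kappa=\tfrac12\,E\Big(1-\frac{\lambda Z}{EZ}\Big)_+,\qquad Z=(\sin V)^{2\omega/\pi},\qquad V\sim U(0,\pi/2).$$

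The same rate holds for the law of the maximum of $n^\lambda$ observations. The estimator does not use $\omega$, and the exponent is minimax. Uniformly over the class, a tail probability $\exp\{-(\log n)^a\}$ can be attained with vanishing relative error if $1<a<1+2\omega/\pi$, and cannot if $a>1+2\omega/\pi$. Without the one-sided condition we obtain confidence bounds on $F^{-1}(1-1/n)$ with polynomially small coverage error, the extremal type and the normalizing constants being unknown.

*Key words and phrases.* m out of n bootstrap, extrapolation, extreme percentiles, minimax rate, analytic continuation.

## 1 Introduction

Efron's bootstrap fails for the sample maximum, and resampling $m=o(n)$ observations restores consistency (Politis and Romano [1994], Bickel et al. [1997], Athreya and Fukuchi [1997]). Bickel and Sakov [2005] studied a data-based choice of $m$ and used it to set confidence bounds on $b_n=F^{-1}(1-1/n)$. They asked whether a well chosen $m$ attains the minimax rate. They observed that, for extremal pivots, resampling does not improve on the limit law. They also noted that their treatment of an unknown scale constant $a_n$ leaves out the normal distribution.

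The normal case is hard because convergence is slow. The best Gumbel approximation to the law of the maximum has error of order $1/\log n$ (Hall [1979]). Letting the extremal index vary with $n$ gives order $(\log n)^{-2}$ (Cohen [1982]).

The standard polynomial rates of tail inference assume that the extreme value approximation itself has polynomially small error (Hall and Welsh [1984], Drees [1998]; for confidence intervals see Sasaki and Wang [2022]). Extrapolation in $m$ has likewise relied on expansions in powers of $m$ (Bickel and Yahav [1988], Bertail and Politis [2001], Bickel and Sakov [2002]). For tails like the normal, Albert et al. [2020] describe how the usual approximations deteriorate beyond the sample. De Valk [2016] reaches tail probabilities $p=n^{-\lambda}$ under weak assumptions, but with vanishing relative error in $\log p$ and not in $p$. We know of no earlier polynomial rate over a nonparametric class of such tails.

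In this paper we show that slow convergence does not force slow estimation. We replace convergence of the von Mises function by its analyticity in a sector. The main results, Theorems 2 and 3, determine the minimax exponent for the scale constant. Under the one-sided condition they also determine it for extreme percentiles and for the law of the maximum, and they show how far beyond the sample one can go.

For normal data, an estimator that is not told the family has error at most $n^{-0.19}$ for the law of the maximum. It attains tail probabilities down to $\exp\{-(\log n)^a\}$, for any $a<4$, with vanishing relative error. No single $m$ gives any polynomial rate there, even if an oracle supplies $m$ and the normalization (Proposition 1). The minimax question of Bickel and Sakov therefore has a negative answer on these classes.

Several tools are borrowed:

- Interpolation by Blaschke products is classical in optimal recovery (Osipenko [1976]).
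- Power laws for analytic continuation from inexact data appear in Demanet and Townsend [2019] and Trefethen [2020], and with growing noise in Batenkov et al. [2019].
- The nodes are placed as in weighted potential theory (Saff and Totik [1997]).
- The form of $\kappa$ was suggested by the perpetual put formula of Mordecki [2002]. We verify it directly.
- Adaptation is by intersecting intervals (Lepski [1990], Goldenshluger and Nemirovski [1997]).

Analyticity is a strong assumption. Theorem 4 shows that a polynomial rate survives when it holds only up to a polynomially small error of known order. All results are asymptotic, the rates are sharp only up to factors $n^{o(1)}$, and we make no claim about moderate samples.

Section 2 describes the rule and Section 3 bounds its error in general. Section 4 treats extrema and proves optimality. Section 5 gives examples, and the Appendix contains the technical lemmas.

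## 2 The rule

Put $L=\log n$ and $\ell=L-L/\log L$, and let

$$D(\omega,M)=\{s:\ |s|>M,\ |\arg s|<\omega\}.$$

Any $\omega>0$ is allowed: $f$ is analytic on $D(\omega,M)$ if $w\mapsto f(e^w)$ is analytic on $\{\operatorname{Re}w>\log M,\ |\operatorname{Im}w|<\omega\}$. The letters $c,C$ denote positive constants that do not depend on $n$.

Let $\theta(s)$ be a real parameter of the law of a statistic at sample size $m=e^s$. Resampling typically gives an estimate $\tilde\theta(s)$ with error about $(m/n)^{1/2}$. On the scale $t=s/L$, then, $\theta$ is known to within $n^{-(1-t)/2}$ for $0<t<1$, and we want it at $t=\lambda\ge1$. A single $m$ leaves a bias of logarithmic order when $\theta$ varies like a power of $s$. We interpolate between many values of $m$ instead.

Fix $\omega$. Let $\beta=\pi/(2\omega)$, let $Z=(\sin V)^{1/\beta}$ with $V$ uniform on $(0,\pi/2)$, and let $t_0=EZ<1$. Define

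$$\kappa(t)=\kappa_\omega(t)=\tfrac12E(1-tZ/t_0)_+ .\tag{1}$$

This function is continuous in $(\omega,t)$ and takes values in $(0,\frac12]$. It is nonincreasing in $t$, with Lipschitz constant $\frac12$. Moreover,

$$\kappa(t)\ge\tfrac{1-t}2\ \text{ with equality for }t\le t_0,\qquad ct^{-\beta}\le\kappa(t)\le Ct^{-\beta}\ \text{ for }t\ge1.\tag{2}$$

The last bounds follow from $P(Z<z)=(2/\pi)\arcsin z^\beta$.

Define a measure on $(0,t_0)$ by

$$\mu(du)=\frac{\beta}{\pi^2}\,\nu(u/t_0)\,\frac{du}u,\qquad \nu(v)=v\int_v^1\frac{dy}{y^2\sqrt{1-y^{2\beta}}}.$$

The function $\nu$ is bounded and $\nu(v)\ge1-v$, so $\mu$ has infinite mass. Let $d=\lceil\ell^2\rceil$, and define $t_0>t_1>\dots>t_d$ by $\ell\,\mu((t_k,t_0))=k$. Set

$$B(t)=\prod_{k=0}^d\frac{t^\beta-t_k^\beta}{t^\beta+t_k^\beta},\qquad w_k(t)=\frac{B_k(t)}{B_k(t_k)}\,\frac{4t^\beta t_k^\beta}{(t^\beta+t_k^\beta)^2},\tag{3}$$

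where $B_k$ is $B$ with its $k$th factor removed. Finally, for $s\ge\sqrt L$, let

$$t(s)=\ell^{-1}\{s^\beta-(L/s)^\beta\}^{1/\beta},\qquad \delta_n(s)=\exp(L^{2/3})\,(e^s/n)^{1/2}.$$

The rule is as follows.

1. Let $J=\lceil\log L\rceil$ and consider the angles $\omega=j2^{-J}$, $1\le j\le4^J$.
2. For each angle, solve $t(s_k)=t_k$. The resample sizes are $m_k=e^{s_k}$. Discard the angle if $s_0>\ell$.
3. For each remaining angle, form the closed interval $I_\omega(s)$ with center and radius
$$\sum_kw_k(t(s))\,\tilde\theta(s_k),\qquad R_\omega(s)=L|B(t(s))|+\sum_k|w_k(t(s))|\,\delta_n(s_k).$$
4. Intersect these intervals in increasing order of $\omega$. Let $\hat\theta(s)$ be the midpoint of the last nonempty intersection.

For a given angle all $m_k$ are at most $n^{t_0+o(1)}$. If $\omega=\pi$, for instance, sizes much above $\sqrt n$ are not used.

## 3 General behavior of the rule

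We assume:

(A.1) $\theta$ extends analytically to $D(\omega,\sqrt L)$, and $|\theta|\le L$ there.

(A.2) $|\tilde\theta(s)-\theta(s)|\le\delta_n(s)$ for $\sqrt L\le s\le\ell$.

Write $\Delta(s)=\exp\{-\ell\kappa_\omega(s/\ell)\}$, a nondecreasing function. The next result is deterministic, and $n$ need not be an integer in it.

**Theorem 1.** Let $\omega$ be a dyadic rational. There are $C$ and $n_0$, depending only on $\omega$, such that (A.1), (A.2) and $n\ge n_0$ imply

$$|\hat\theta(s)-\theta(s)|\le L^C\Delta(s)\qquad\text{for all }s\ge2\sqrt L.$$

*Proof.* We have $(\ell t(s))^\beta=2L^{\beta/2}\sinh\{\beta\log(s/\sqrt L)\}$. Hence $t(\cdot)$ maps $D(\omega,\sqrt L)$ conformally onto $D(\omega,0)$. By Lemma 3 (see the Appendix), (A.1) and (A.2) give $\theta(s)\in I_{\omega'}(s)$ for every retained angle $\omega'\le\omega$.

For the angle $\omega$ itself, $s_k^\beta\le(\ell t_k)^\beta+L^{\beta/2}$. Therefore

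$$s_k\le\ell t_k+CL^{1-\min(\beta,1)/2}.$$

Since $t_0<1$, the angle $\omega$ is retained for large $n$. Thus $\hat\theta(s)\in I_\omega(s)$, and the error is at most $2R_\omega(s)$.

By Lemma 2(a) and (2),

$$|w_k(t)|\,\delta_n(s_k)\le|B_k(t)|\exp\Big\{\frac{\ell-L}2+\frac{s_k-\ell t_k}2+L^{2/3}\Big\}\le|B_k(t)|$$

for large $n$, because $L-\ell=L/\log L$. Hence $R_\omega(s)\le(L+d+1)\max_k|B_k(t(s))|$. For $s\ge2\sqrt L$ and large $n$ we have $1/\ell\le t(s)\le s/\ell$. Lemma 2(b) and the monotonicity of $\kappa$ finish the proof. □

We use this bound in two ranges. Continuity of $\kappa$ and (2) give, for some $c>0$ and large $n$,

$$\Delta(\lambda L+O(1))=n^{-\kappa(\lambda)+o(1)},\qquad \Delta(L^a)\le\exp(-L^c)\ \text{ if }1<a<1+2\omega/\pi.\tag{4}$$

## 4 Confidence bounds for extrema

Let $X_1,\dots,X_n$ be iid from $F$, with empirical distribution function $\hat F_n$ and maximum $X_{(n)}$. Define

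$$\Lambda=-\log(1-F),\qquad q(s)=F^{-1}(1-e^{-s}),\qquad h=\log q'.$$

With $f=F'$, we take as normalizing constants at sample size $N$

$$b_N=q(\log N),\qquad a_N=Nf(b_N)=e^{-h(\log N)}.$$

The derivative $h'(s)$ is the von Mises function $[(1-F)/f]'$ at the point $q(s)$. The conditions used by Bickel and Sakov say that $h'(s)$ converges.

For $M\ge2$, let $\mathcal F(\omega,M)$ be the class of $F$ for which $q$ has a positive derivative on $(M,\infty)$ and $h$ extends analytically to $D(\omega,M)$ with

$$|h'(s)|\le M,\qquad |h(s)|\le M|s|.\tag{5}$$

The second bound follows from the first if $M$ is enlarged. Nothing is assumed about $F$ below $q(M)$, and $h'$ need not converge.

Let $\mathcal F^+(\omega,M)$ be the subclass satisfying the one-sided condition

$$sh'(s)\ge-M\qquad\text{for real }s>M.\tag{6}$$

This excludes laws, such as the uniform, for which $h'$ has a negative limit.

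Our raw material is $\tilde q(s)=\hat F_n^{-1}(1-e^{-s})$, the constant at which the m out of n bootstrap centers the maximum when $m=e^s$. With $r=\lceil\sqrt L\rceil$, define the numerical derivative

$$\mathcal Dg(s)=e^r\sum_{j=1}^r\frac{(-1)^{j-1}}j\binom rj\{g(s+je^{-r})-g(s)\}.$$

Let $\tilde h=\log\mathcal D\tilde q$, with $\tilde h=0$ where $\mathcal D\tilde q\le0$. Apply the rule to $\tilde\theta(s)=\tilde h(s)/s$. With $s_*=2\sqrt L$, put

$$\hat h(s)=s\hat\theta(s),\qquad \hat q(s)=\tilde q(s_*)+\int_{s_*}^se^{\hat h(u)}\,du\qquad(s\ge s_*).\tag{7}$$

We estimate $a_N$ by $\hat a_N=e^{-\hat h(\log N)}$ and $b_N$ by $\hat b_N=\hat q(\log N)$. We estimate the law $F^N$ of the maximum by $\check F^N$, where $\check F$ is the law of $\hat q(\max(Y,s_*))$ for a standard exponential $Y$. None of these estimators uses $\omega$ or $M$.

### 4.1 Order of the error

**Theorem 2.** Fix $\omega$, $M$, $\lambda\ge1$, $\epsilon>0$ and $1<a<1+2\omega/\pi$. Put $N=\lceil n^\lambda\rceil$ and $\eta_n=n^{-\kappa_\omega(\lambda)+\epsilon}$. There are $c>0$ and $n_0$ such that, for $n\ge n_0$ and every $F\in\mathcal F(\omega,M)$, the following hold with probability at least $1-1/n$.

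1. $|\hat a_N/a_N-1|\le\eta_n$.
2. If $F\in\mathcal F^+(\omega,M)$, then
$$|N\{1-F(\hat b_N)\}-1|\le\eta_n,\qquad \|\check F^N-F^N\|_\infty\le\eta_n.$$
3. If $F\in\mathcal F^+(\omega,M)$, then simultaneously for all $p$ with $\exp(-L^a)\le p\le1/n$,
$$\Big|\frac{1-F(\hat q(\log(1/p)))}p-1\Big|\le\exp(-L^c).$$

*Proof.* The classes grow as $\omega$ decreases, and $\kappa$ is continuous in $\omega$. We may therefore assume that $\omega$ is dyadic.

We work on the event of Lemma 4. Since $|h'|\le M$, on this event

$$|\tilde q(s)-q(s)|\le L^2(e^s/n)^{1/2}q'(s),\qquad\sqrt L\le s\le\ell+1.\tag{8}$$

Lemma 5 then gives $|\mathcal D\tilde q(s)/q'(s)-1|\le\delta_n(s)/2\le1/2$ for $\sqrt L\le s\le\ell$. Thus $|\tilde h-h|\le\delta_n$, and (A.2) holds for $\theta(s)=h(s)/s$. Condition (A.1) follows from (5). By Theorem 1,

$$|\hat h(s)-h(s)|\le L^C\Delta(s),\qquad s_*\le s\le L^a.\tag{9}$$

By (4) the right side tends to zero uniformly on this range, and part 1 follows.

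Now assume (6). Then $q'(u)\le s^Mq'(s)$ for $s_*\le u\le s$. Also $(e^{s_*}/n)^{1/2}\le e^{-\ell/2}\le\Delta(s)$. Using these facts, (8) and (9) in (7), we get

$$|\hat q(s)-q(s)|\le L^C\Delta(s)\,q'(s),\qquad s_*\le s\le L^a.$$

Since $q'\ge e^{-M}q'(s)$ on $[s-1,s+1]$ and $\Lambda$ is the inverse of $q$ there,

$$|\Lambda(\hat q(s))-s|\le L^C\Delta(s),\qquad s_*\le s\le L^a.\tag{10}$$

With (4), this proves part 3 and the first claim of part 2.

For the remaining claim, let $S=\log N$ and $H(s)=(1-e^{-s})^N$. Then $0\le H'(s)\le\min(1,e^{S-s})$. At $x=\hat q(s)$ we have $\check F^N(x)=H(s)$ and $F^N(x)=H(\Lambda(\hat q(s)))$. The Lipschitz bound on $\kappa$ gives $\Delta(s)\le\Delta(S)e^{(s-S)_+/2}$. Hence, by (10),

$$|\check F^N(x)-F^N(x)|\le L^C\Delta(S)\qquad\text{for }\hat q(s_*)\le x\le\hat q(S+L).$$

To the left of this range both distribution functions are $O(1/n)$. To the right both are $1-O(1/n)$. □

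**Corollary 1.** Fix $\omega$, $M$, $\lambda\ge1$, $0<\alpha<1$ and $0<\epsilon<\kappa_\omega(\lambda)$.

(a) Let $S_\alpha=-\log(1-\alpha^{1/n})$ and $U_n=X_{(n)}-\{\hat q(S_\alpha)-\hat q(L)\}$. For large $n$,

$$\sup_{F\in\mathcal F(\omega,M)}\big|P_F(b_n\le U_n)-(1-\alpha)\big|\le n^{-\kappa_\omega(1)+\epsilon}.$$

(b) For large $n$ and every $F\in\mathcal F^+(\omega,M)$, with probability at least $1-1/n$, the interval

$$[\hat q(\log N-\eta_n),\ \hat q(\log N+\eta_n)]$$

contains $b_N$, and the tail probabilities of both endpoints lie between $e^{-2\eta_n}/N$ and $e^{2\eta_n}/N$.

*Proof.* (a) The event $b_n\le U_n$ says that $X_{(n)}\ge q(L)+\int_L^{S_\alpha}e^{\hat h}$. Since $S_\alpha=L+O(1)$, (9) shows that the right side equals $q(S_\alpha+O(L^C\Delta(L)))$ outside an event of probability $1/n$. Also $P(X_{(n)}\le q(s))=(1-e^{-s})^n$, which equals $\alpha$ at $S_\alpha$ and has derivative at most 1. Now use (4).

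(b) This follows from (10). □

The bound in (a) has the form considered by Bickel and Sakov. It needs neither $a_n$ nor the extremal type. The interval in (b) requires a valid value of $\omega$.

### 4.2 Optimality

**Theorem 3.** Let $F_0\in\mathcal F^+(\omega_0,M_0)$, $0<\omega<\omega_0$ and $M>M_0$.

1. Given $\lambda\ge1$ and $\epsilon>0$, there are laws $F_1=F_{1,n}\in\mathcal F^+(\omega,M)$ such that, for each of the three losses in parts 1 and 2 of Theorem 2 and any estimators,
$$\liminf_n\max_{F\in\{F_0,F_1\}}P_F\big(\text{loss}>n^{-\kappa_\omega(\lambda)-\epsilon}\big)\ge\tfrac12 .$$
2. Given $a>1+2\omega/\pi$, put $p_n=\exp(-L^a)$. There are laws $F_1=F_{1,n}\in\mathcal F^+(\omega,M)$ such that, for any estimators $\hat x_n$ and any constant $K$,
$$\liminf_n\max_{F\in\{F_0,F_1\}}P_F\Big(\Big|\log\frac{1-F(\hat x_n)}{p_n}\Big|>K\Big)\ge\tfrac12 .$$

The standard exponential law has $h=0$ and can always serve as $F_0$. So the exponent and the threshold for $a$ in Theorem 2 are sharp for every $\omega>0$ and $M>2$. For $\omega<3\pi/2$ and large $M$ we may also take $F_0$ normal (Section 5).

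*Proof.* Choose $\omega'\in(\omega,\omega_0)$ close to $\omega$. For part 1 we require $\kappa_{\omega'}(\lambda)<\kappa_\omega(\lambda)+\epsilon/2$, and for part 2 we require $a>1+2\omega'/\pi$. In this proof $\beta$, $\kappa$ and $B$ are built from $\omega'$, and $\ell$ is replaced by $\ell=L+L/\log L$. Subscripts 0 and 1 refer to $F_0$ and $F_1$.

*The alternative.* Let $\chi$ be smooth, equal to 0 on $[0,1]$ and to 1 on $[2,\infty)$. Put

$$\varphi(s)=L^{-1}\chi(s)\,sB(s/\ell),\qquad\psi(s)=s+\varphi(s),\qquad q_1=q_0\circ\psi .$$

Extend $\varphi$ to $D(\omega,M)$ by taking $\chi=1$. We have $|B|\le1$ on $D(\omega',0)$. Cauchy's inequalities in the variable $\log s$ therefore show that $\varphi/s$, $\varphi'$ and $s\varphi''$ are $O(1/L)$, uniformly on $D(\omega,M)$ and on $(0,\infty)$.

For large $n$, then, $\psi$ is an increasing bijection of $(0,\infty)$, so $q_1$ defines a law $F_1$. Also $\psi$ maps $D(\omega,M)$ into $D(\omega_0,M_0)$, and

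$$h_1=h_0\circ\psi+\log\psi',\qquad h_1'=(h_0'\circ\psi)\,\psi'+\psi''/\psi'.$$

Since $M>M_0$, conditions (5) and (6) hold for $F_1$ when $n$ is large.

*The two laws cannot be told apart.* Let $Y$ be standard exponential. The laws $F_1$ and $F_0$ are the images under $q_0$ of the laws of $\psi(Y)$ and $Y$. Since $E\varphi(Y)=E\varphi'(Y)$, their Kullback–Leibler divergence is at most

$$E\{\varphi(Y)-\log\psi'(Y)\}=E\{\varphi'(Y)-\log(1+\varphi'(Y))\}\le E\varphi'(Y)^2 .$$

Differentiating (3) gives $|tB'(t)|\le\frac\beta2\sum_k|B_k(t)|$ for $t>0$. By Lemma 2(b) and (2),

$$|\varphi'(s)|\le L^Ce^{-(\ell-s)/2},\qquad1\le s\le\ell .$$

Also $\varphi'=0$ on $(0,1)$, and $|\varphi'|\le1$ everywhere. Thus $E\varphi'(Y)^2\le L^Ce^{-\ell}=o(1/n)$. By Pinsker's inequality the laws of the two samples are $o(1)$ apart in total variation. It now suffices to show that no value of an estimator has small loss under both laws.

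*Separation in part 1.* Let $S=\log N$ and $t=S/\ell$, so that $t\to\lambda>t_0$. By Lemma 2(c),

$$\varphi(S)/S\ge n^{-\kappa_{\omega'}(\lambda)-o(1)}.\tag{11}$$

This is of larger order than $n^{-\kappa_\omega(\lambda)-\epsilon}$. We treat the three losses in turn.

For the percentile, note that $\Lambda_0=\psi\circ\Lambda_1$ in the tail and $\psi'\le2$. Hence, for any $x$ and $0<\eta\le S/2$,

$$|\Lambda_0(x)-S|\le\eta\ \text{ and }\ |\Lambda_1(x)-S|\le\eta\quad\text{imply}\quad\varphi(S)\le3\eta .\tag{12}$$

For the law of the maximum, evaluate both distribution functions at $x=q_1(S)$:

$$F_0^N(x)-F_1^N(x)=(1-e^{-\psi(S)})^N-(1-e^{-S})^N\ge c\min\{\varphi(S),1\}.$$

For the scale constant, at least $c\ell$ nodes lie in $[t_0/2,t_0]$, so

$$\frac{tB'(t)}{B(t)}=\sum_k\frac{2\beta t^\beta t_k^\beta}{t^{2\beta}-t_k^{2\beta}}\ge c\ell .$$

Thus $\varphi'(S)\ge c\ell\varphi(S)/S$. By (6), for large $n$,

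$$h_1(S)-h_0(S)\ge-M_0\varphi(S)/S+\varphi'(S)/2\ge\varphi(S)/S.$$

In each case (11) gives the required separation.

*Separation in part 2.* Take $S=L^a$. By (2), $\ell\kappa(S/\ell)\le CL^{1-\beta(a-1)}\to0$. Lemma 2(c) gives $\varphi(S)\ge cL^{a-1}\to\infty$. Apply (12) with $\eta=K$. □

The m out of n bootstrap law of the maximum is $\hat F_n^m$. We next show that for normal data it has no polynomial rate, whatever $m$ and normalization are used.

**Proposition 1.** Let $F$ be standard normal. For every $\epsilon>0$,

$$P\Big(\inf_{m\ge1,\ u>0,\ v\in\mathbb R}\ \sup_x|\hat F_n^m(ux+v)-F^n(x)|<n^{-\epsilon}\Big)\to0 .$$

*Proof.* We may take $\epsilon<1$. If the claim fails, then along a subsequence there are samples in the event of Lemma 4, and values $m,u,v$, for which the distance is below $n^{-\epsilon}$. The law $\hat F_n^m$ has an atom of mass at least $1-e^{-m/n}$, while $F^n$ is continuous. Hence $m\le4n^{1-\epsilon}$.

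The $\alpha$-quantiles of $F^m$ and $\hat F_n^m$ are the values of $q$ and $\tilde q$ at $-\log(1-\alpha^{1/m})$. For three fixed levels, let $Q_m$ be the ratio of the upper to the lower spacing between the corresponding quantiles of $F^m$. Such ratios are unchanged by increasing affine maps.

Suppose $m$ is constant along a further subsequence. By Lemma 4, $Q_m=\lim Q_n$ for every three levels. Then $F^m$ is a Gumbel law, which its upper tail rules out.

Thus $m\to\infty$. Take the levels $\exp(-e^{-j})$, $j=0,1,2$. The ratio for $\hat F_n^m$ is $Q_m+O(Ln^{-\epsilon/2})$ by Lemma 4, and it is $Q_n+O(n^{-\epsilon})$ by assumption. For the normal law $sh'(s)\to-\frac12$, as shown in the proof of Proposition 2 below. Hence

$$Q_m=1-\frac{1+o(1)}{2\log m}.$$

Since $\log m\le(1-\epsilon/2)L$, this gives $Q_n-Q_m\ge c/L$, a contradiction. □

### 4.3 The case of an approximately analytic tail

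Suppose now only that, for some $F_0\in\mathcal F^+(\omega,M)$ and a known $\rho>0$,

$$1-F=(1-F_0)\{1+O((1-F_0)^\rho)\}\tag{13}$$

at the upper end of the support of $F_0$. The law $F$ need not be continuous. When $F_0$ is Pareto, (13) is the usual second order assumption.

Let $\tau=1/(1+2\rho)$. Carry out the construction (7) with $n'=n^{1-\tau}$ in place of $n$ and $\tilde q(\tau L+\cdot)$ in place of $\tilde q$. Let $\hat b_N$ be the value of the resulting function at $\log N-\tau L$.

**Theorem 4.** Assume (13) with $\omega<\pi$. Let $\lambda\ge1$, $N=\lceil n^\lambda\rceil$, $\lambda'=(\lambda-\tau)/(1-\tau)$ and $\epsilon>0$. For large $n$, with probability at least $1-1/n$,

$$|N\{1-F(\hat b_N)\}-1|\le n^{-(1-\tau)\kappa_\omega(\lambda')+\epsilon}.$$

*Proof.* By (13), $q(s)=q_0(s+O(e^{-\rho s}))$. For $s\ge\tau L$ we have $e^{-\rho s}\le(e^s/n)^{1/2}$. Lemma 4 therefore gives (8) for the pair $\tilde q(\tau L+\cdot)$ and $q_0(\tau L+\cdot)$, with $n'$ in place of $n$.

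Since $\omega<\pi$, we have $\tau L+D(\omega,0)\subset D(\omega,M)$ for large $n$. The function $h_0(\tau L+\cdot)$ thus satisfies (6) and the first bound in (5). On $D(\omega,\sqrt{\log n'})$ we also have $|h_0(\tau L+s)/s|\le C\sqrt L\le\log n'$, which is (A.1).

These are the only facts used to derive (10). Hence

$$|\Lambda_0(\hat b_N)-\log N|\le n^{-(1-\tau)\kappa_\omega(\lambda')+o(1)}.$$

Finally $|\Lambda(\hat b_N)-\Lambda_0(\hat b_N)|=O(n^{-\rho\lambda})$. This is negligible, since $\rho\lambda\ge\rho\tau=(1-\tau)/2$ and $\kappa\le\frac12$. □

We do not claim that the exponent in Theorem 4, or the coverage exponent in Corollary 1(a), is the best possible.

## 5 Examples

Membership in the classes can be checked from the tail of $F$.

**Proposition 2.** Let $W$ be a random variable for which $\Lambda_W(y)=-\log P(W>y)$ extends analytically to some $D(\vartheta,R)$. Suppose that $\Lambda_W(y)/y^\xi\to c_0$ uniformly there as $|y|\to\infty$, with $\xi,c_0>0$. Let $\omega<\xi\vartheta$ and let $M$ be large enough.

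(a) The law of $W$ is in $\mathcal F^+(\omega,M)$.

(b) If $\xi\ge1$, the law of $e^W$ is in $\mathcal F^+(\omega,M)$ and the law of $-e^{-W}$ is in $\mathcal F(\omega,M)$.

*Proof.* We have $\log\Lambda_W(e^u)=\xi u+\log c_0+o(1)$ uniformly on $|\operatorname{Im}u|<\vartheta$ as $\operatorname{Re}u\to\infty$. Take $\omega<\omega_1<\xi\vartheta$, and let $|\operatorname{Im}w|<\omega_1$ with $\operatorname{Re}w$ large. By Rouché's theorem, the equation $\log\Lambda_W(e^u)=w$ has exactly one root in a disc of small fixed radius about $(w-\log c_0)/\xi$. The root is simple, depends analytically on $w$, and is real for real $w$.

Hence $q_W$ extends analytically to some $D(\omega_1,R_1)$, with $q_W(s)\sim(s/c_0)^{1/\xi}$. By Cauchy's inequalities this relation may be differentiated in the sector of half-angle $\omega$. There $q_W'(s)\sim q_W(s)/(\xi s)$ and $sh_W'(s)\to1/\xi-1$, which proves (a).

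For $e^W$ and $-e^{-W}$ we have $h=h_W+q_W$ and $h=h_W-q_W$ respectively. The function $q_W'$ is positive on the real axis, and it is bounded in the sector if $\xi\ge1$. This proves (b). □

Changes of location and scale only add a constant to $h$. We obtain the following cases.

1. *Normal and gamma laws.* As $|y|\to\infty$, $1-\Phi(y)\sim e^{-y^2/2}/(y\sqrt{2\pi})$ uniformly in closed subsectors of $|\arg y|<3\pi/4$. Likewise $\Gamma(k,y)\sim y^{k-1}e^{-y}$ in closed subsectors of $|\arg y|<3\pi/2$ (Olver et al. [2010], §§7.12 and 8.11). So the normal, gamma, lognormal and log-gamma laws are in $\mathcal F^+$ for every $\omega<3\pi/2$.
2. *Finite normal mixtures.* One component dominates in closed subsectors of $|\arg y|<\pi/4$, so every $\omega<\pi/2$ is allowed.
3. *Power tails.* Suppose $1-F(x)=x^{-k}A(x^{-j})$ with $j,k>0$, $A$ analytic at 0 and $A(0)>0$. Taking $W=\log X$ in the tail gives every $\omega<\pi/2$. This covers the Student, $F$, Burr and Fréchet laws. Beta laws, written as $1-e^{-W}$, are in $\mathcal F$ for the same angles.
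4. *Weibull laws.* Here $\Lambda(y)=y^\xi$ and every $\omega$ is allowed. As $\omega\to\infty$ we have $Z/t_0\to0$ almost surely, so $\kappa_\omega(\lambda)\to\frac12$. The rule then attains the parametric exponent.

At the other end, $\kappa_\omega(\lambda)\to0$ as $\omega\to0$. By Theorem 3, no single power of $n$ is attainable over all angles. Table 1 gives some values computed from (1).

**Table 1: Exponents**

| $\omega$ | $t_0$ | $\kappa_\omega(1)$ | $\kappa_\omega(2)$ | threshold for $a$ |
|---|---|---|---|---|
| $\pi/2$ | $2/\pi$ | 0.105 | 0.051 | 2 |
| $\pi$ | $1/2$ | $1/(2\pi)=0.159$ | 0.109 | 3 |
| $3\pi/2$ | $4/(3\pi)$ | 0.194 | 0.149 | 4 |

## References

C. Albert, A. Dutfoy, and S. Girard. Asymptotic behavior of the extrapolation error associated with the estimation of extreme quantiles. *Extremes*, 23, 2020.

K. Athreya and J. Fukuchi. Confidence intervals for endpoints of a c.d.f. via bootstrap. *Journal of Statistical Planning and Inference*, 58, 1997.

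D. Batenkov, L. Demanet, and H. Mhaskar. Stable soft extrapolation of entire functions. *Inverse Problems*, 35, 2019.

P. Bertail and D. Politis. Extrapolation of subsampling distribution estimators: the i.i.d. and strong mixing cases. *Canadian Journal of Statistics*, 29, 2001.

P. Bickel, F. Götze, and W. van Zwet. Resampling fewer than n observations: gains, losses and remedies for losses. *Statistica Sinica*, 7, 1997.

P. Bickel and A. Sakov. Extrapolation and the bootstrap. *Sankhya*, 64, 2002.

P. Bickel and A. Sakov. On the choice of m in the m out of n bootstrap and its application to confidence bounds for extreme percentiles. Manuscript, 2005. Revised version in *Statistica Sinica*, 18:967–985, 2008.

P. Bickel and J. Yahav. Richardson extrapolation and the bootstrap. *Journal of the American Statistical Association*, 83, 1988.

J. Cohen. The penultimate form of approximation to normal extremes. *Advances in Applied Probability*, 14, 1982.

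L. Demanet and A. Townsend. Stable extrapolation of analytic functions. *Foundations of Computational Mathematics*, 19, 2019.

C. de Valk. Approximation of high quantiles from intermediate quantiles. *Extremes*, 19, 2016.

H. Drees. Optimal rates of convergence for estimates of the extreme value index. *The Annals of Statistics*, 26, 1998.

A. Goldenshluger and A. Nemirovski. On spatially adaptive estimation of nonparametric regression. *Mathematical Methods of Statistics*, 6, 1997.

P. Hall. On the rate of convergence of normal extremes. *Journal of Applied Probability*, 16, 1979.

P. Hall and A. Welsh. Best attainable rates of convergence for estimates of parameters of regular variation. *The Annals of Statistics*, 12, 1984.

O. Lepski. On a problem of adaptive estimation in Gaussian white noise. *Theory of Probability and Its Applications*, 35, 1990.

E. Mordecki. Optimal stopping and perpetual options for Lévy processes. *Finance and Stochastics*, 6, 2002.

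F. Olver, D. Lozier, R. Boisvert, and C. Clark, editors. *NIST Handbook of Mathematical Functions*. Cambridge University Press, 2010.

K. Osipenko. Best approximation of analytic functions from information about their values at a finite number of points. *Mathematical Notes*, 19, 1976.

D. Politis and J. Romano. Large sample confidence regions based on subsamples under minimal assumptions. *The Annals of Statistics*, 22, 1994.

E. Saff and V. Totik. *Logarithmic Potentials with External Fields*. Springer, 1997.

Y. Sasaki and Y. Wang. On uniform confidence intervals for the tail index and the extreme quantile. arXiv:2210.05074, 2022.

L. N. Trefethen. Quantifying the ill-conditioning of analytic continuation. *BIT Numerical Mathematics*, 60, 2020.

## A Appendix

Let $g(x)=-\log|\tanh(\beta x/2)|$ and

$$G(t,u)=g(\log(t/u))=-\log\Big|\frac{t^\beta-u^\beta}{t^\beta+u^\beta}\Big|.$$

The kernel $G(t,u)$ is positive, and it decreases as $u$ moves away from $t$ in either direction.

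**Lemma 1.** For all $t>0$, $\int G(t,u)\,\mu(du)=\kappa(t)$.

*Proof.* In the variable $\log t$ the left side is the convolution of an integrable function with a bounded one. Both sides are therefore continuous, and it suffices to compare Mellin transforms on $0<\operatorname{Re}z<\beta$. Put $v=z/(2\beta)$.

From $g(x)=2\sum_{j\text{ odd}}e^{-j\beta|x|}/j$ we get

$$\int_0^\infty g(\log t)\,t^{z-1}dt=\sum_{j\text{ odd}}\frac{4\beta}{j^2\beta^2-z^2}=\frac\pi z\tan\pi v .$$

By Fubini's theorem,

$$\int u^z\mu(du)=\frac{\beta\,t_0^z}{\pi^2(z+1)}\int_0^1\frac{y^{z-1}dy}{\sqrt{1-y^{2\beta}}}=\frac{t_0^z\,\Gamma(v)}{2\pi^{3/2}(z+1)\,\Gamma(v+\frac12)} .$$

The transform of the left side is the product of these two expressions. Since

$$\tan\pi v=\frac{\Gamma(\frac12+v)\Gamma(\frac12-v)}{\Gamma(v)\Gamma(1-v)},$$

the product equals

$$\frac{t_0^z}{2z(z+1)}\cdot\frac{\Gamma(\frac12-v)}{\sqrt\pi\,\Gamma(1-v)}=\frac{t_0^z\,EZ^{-z}}{2z(z+1)}=\int_0^\infty\kappa(t)\,t^{z-1}dt .\qquad\square$$

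**Lemma 2.** Fix $\omega$ and build $B$ from any sufficiently large number $\ell$. With $C$ depending only on $\omega$, and for all $k$:

(a) $|B_k(t_k)|\ge e^{-\ell\kappa(t_k)}$.

(b) $|B(t)|\le|B_k(t)|\le\ell^Ce^{-\ell\kappa(t)}$ for $t\ge1/\ell$.

(c) $B(t)\ge e^{-G(t,t_0)}e^{-\ell\kappa(t)}$ for $t>t_0$.

*Proof.* Call the intervals $(t_j,t_{j-1})$, $1\le j\le d$, cells. Each has mass one under $\ell\mu$.

(a) Assign to each $t_j$, $j\ne k$, the adjacent cell on the side facing $t_k$. These cells are distinct. By monotonicity, $G(t_k,t_j)$ is at most the integral of $G(t_k,\cdot)$ over the assigned cell with respect to $\ell\mu$. Sum over $j$ and use Lemma 1.

(c) Apply the same argument, with $t$ in place of $t_k$, to the nodes $t_1,\dots,t_d$.

(b) The first inequality holds because each factor has modulus at most one.

For the second, consider the cells whose closure does not contain $t$, and assign to each its endpoint nearer to $t$. These endpoints are distinct. The integral of $G(t,\cdot)$ over such a cell with respect to $\ell\mu$ is at most the value of $G(t,\cdot)$ at the assigned endpoint. Hence $-\log|B_k(t)|$ is at least $\ell\kappa(t)$, less the contributions of at most three cells and of $(0,t_d)$.

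Since $\nu$ is bounded, any one cell contributes at most

$$C\ell\int_{|x|<1/\ell}g(x)\,dx+g(1/\ell)\le C\log\ell .$$

Boundedness of $\nu$ and $d\ge\ell^2$ also give $\log(t_0/t_d)\ge c\ell$. For $t\ge1/\ell$, the interval $(0,t_d)$ therefore contributes at most $C\ell\int_{c\ell-\log\ell}^\infty g$, which tends to zero. □

**Lemma 3.** If $f$ is analytic on $D(\omega,0)$ and $|f|\le A$ there, then for all $t>0$,

$$\Big|f(t)-\sum_kw_k(t)f(t_k)\Big|\le A|B(t)|.$$

*Proof.* The claim is clear when $t$ is a node. Otherwise put $x=t^\beta$ and consider, on the right half-plane, the function

$$z\mapsto\frac{f(z^{1/\beta})}{B(z^{1/\beta})}\cdot\frac{2x}{(z-x)(z+x)} .$$

Its residues at $x$ and at the points $t_k^\beta$ sum to $\{f(t)-\sum_kw_k(t)f(t_k)\}/B(t)$. It is $O(|z|^{-2})$ at infinity. The sum of residues therefore equals, up to sign, its integral along $\operatorname{Re}z=\epsilon$ divided by $2\pi i$, for small $\epsilon>0$.

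As $\epsilon\to0$, $|B(z^{1/\beta})|\to1$ uniformly on this line. The modulus of the sum is thus at most

$$\frac A{2\pi}\int_{-\infty}^\infty\frac{2x}{x^2+y^2}\,dy=A.\qquad\square$$

**Lemma 4.** Write $X_i=q(Y_i)$ with $Y_i$ iid standard exponential. For large $n$, with probability at least $1-1/n$,

$$\tilde q(s)=q(\tilde s)\quad\text{with}\quad|\tilde s-s|\le L(e^s/n)^{1/2},\qquad\text{for all }0<s\le L-\sqrt L .$$

*Proof.* Let $k=\lfloor ne^{-s}\rfloor$, so that $k\ge e^{\sqrt L}-1$. Take for $\tilde s$ the order statistic $Y_{(n-k)}$. By Rényi's representation it is distributed as $\sum_{j=k+1}^n\zeta_j/j$, with $\zeta_j$ iid standard exponential. Its mean and $s$ both lie between $\log(n/(k+1))$ and $\log(n/k)$, so they differ by at most $1/k$.

For $|u|\le k/2$ we have $E\exp\{u(\tilde s-E\tilde s)\}\le e^{u^2/k}$. Hence

$$P\big(|\tilde s-E\tilde s|>L/(2\sqrt k)\big)\le2e^{-L^2/16}.$$

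Sum over the at most $n$ values of $k$, and note that $L/(2\sqrt k)+1/k\le L(k+1)^{-1/2}\le L(e^s/n)^{1/2}$. □

**Lemma 5.** Suppose $h=\log q'$ is analytic on $D(\omega,M)$ with $|h'|\le M$. Let $s\ge\sqrt L$, and suppose $|\tilde q-q|\le\eta\,q'(s)$ on $[s,s+1]$. For $n\ge n_0(\omega,M)$,

$$|\mathcal D\tilde q(s)/q'(s)-1|\le\exp(L^{3/5})(\eta+1/n).$$

*Proof.* The disc of radius 2 about $s$ lies in $D(\omega,M)$, and $|q'|\le e^{2M}q'(s)$ on it. By Cauchy's inequality, $|q^{(r+1)}|\le r!\,e^{2M}q'(s)$ on $[s,s+1]$.

The number $\mathcal Dq(s)$ is the derivative at $s$ of the polynomial interpolating $q$ at the points $s+je^{-r}$, $0\le j\le r$. The remainder formula for this derivative gives

$$|\mathcal Dq(s)-q'(s)|\le e^{-r^2}r!\,e^{2M}q'(s),$$

and $e^{-r^2}\le1/n$. From the definition of $\mathcal D$,

$$|\mathcal D\tilde q(s)-\mathcal Dq(s)|\le2^{r+1}e^r\eta\,q'(s).$$

Both $r!\,e^{2M}$ and $2^{r+1}e^r$ are at most $\exp(L^{3/5})$ for large $n$. □
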